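# Laplace's method and BIC for least absolute values under an arbitrary distribution or long memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Laplace integral of the least absolute value criterion with a fixed number $d$ of regression coefficients. For i.i.d. observations with a nondegenerate square integrable design, and with no assumption on the law of the response, the penalty that this integral assigns to the coefficients lies between $\frac d2\log n$ and $2d\log n$, up to terms bounded in probability. Both constants are optimal. If the design has a moment of order larger than four, we obtain a Laplace formula with vanishing relative error, again for every law of the response. For stationary ergodic observations with a suitable conditional density given the past, the classical formula holds almost surely, with its exact constant and whatever the memory of the process. These results extend a theorem of Bardet and correct its constant term.

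**Keywords:** Laplace's method; BIC criterion; Least absolute values regression; Non-regular models; Long memory

## 1 Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be observations in $\mathbb R^d\times\mathbb R$. The criterion of Schwarz [15] compares models through their integrated likelihoods. For linear regression with Laplace errors, the log-likelihood is
$$
\ell_n(\theta,\lambda)=n\log(\lambda/2)-\lambda L_n(\theta),\qquad L_n(\theta)=\sum_{i=1}^n|Y_i-X_i'\theta|.
$$
If $\hat\theta$ is a measurable minimizer of $L_n$, the penalty assigned to $\theta$ is $-2\log V_n(\lambda)$, where
$$
V_n(\lambda)=\int_{\mathbb R^d}\exp\big(-\lambda\,(L_n(\theta)-L_n(\hat\theta))\big)\,d\theta. \tag{1.1}
$$
For a regular smooth likelihood, Laplace's method gives the penalty $d\log n$. Since $L_n$ is piecewise linear, the usual Taylor expansion is not available here.

Bardet [2] considered $Y_i=X_i'\theta^*+\varepsilon_i$ with i.i.d. regressors independent of the noise. His noise is stationary, symmetric and integrable, and its distribution function is $\mathcal C^2$ near $0$, with density $f(0)$ there. It is either strongly mixing with summable coefficients, or linear with coefficients satisfying $\sum|a_j|^{1/2}<\infty$. With $\Gamma=\mathbb E[X_1X_1']$, his Proposition 1 (we refer to the HAL version) states that, in probability,
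$$
V_n(1)\sim\Big(\frac{\pi}{nf(0)}\Big)^{d/2}(\det\Gamma)^{-1/2}\,e^{-B_n},\qquad B_n=L_n(\theta^*)-L_n(\hat\theta)=O_P(1). \tag{1.2}
$$
He deduces that the BIC penalty keeps its usual form. The factor $e^{-B_n}$ should in fact be absent (Remark 1), which does not affect that conclusion.

The formula without this factor is known in regular situations. It follows from the argument of Hjort and Pollard [5, Section 4B], and it is implicit in the Bernstein–von Mises theorems of [4] and [6]. Nava and Sigrist [12] recently proved it for asymmetric Laplace likelihoods, including misspecified ones. See also [11] on Schwarz's criterion for M-estimators. These Laplace formulas rest on a quadratic expansion of the criterion around a fixed parameter, with a tight normalized score. Such an expansion can fail when the noise has no positive finite density at its median [7], or when it has long memory [8]. We treat both situations.

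1. For i.i.d. data with $\Gamma$ finite and positive definite, and an **arbitrary law of the response**, $V_n$ lies between the orders $n^{-d}$ and $n^{-d/4}$. If the design has a moment of order $q>4$, a Laplace formula holds with a polynomially small relative error (Theorem 1).
2. Every penalty $\kappa d\log n$ with $\kappa\in(1/2,2]$ occurs (Proposition 1). So the usual BIC penalty can be wrong by a factor of two in either direction, and asymptotically by no more.
3. For stationary ergodic data with a conditional density satisfying the conditions of Class ECD below, the exact classical formula holds **almost surely, with no condition on the decay of the dependence** (Theorem 2).

To our knowledge these three results are new. The main step is Lemma 1, a bound on the width of the likelihood that holds for every law of the response. Its proof uses the link between the generalization gap of a Gibbs posterior and its sensitivity to the data, an idea found in Watanabe [16] and Aminian et al. [1]. The proof of Theorem 2 uses the decomposition into a martingale and a predictable part, as in Wu [17], and convexity arguments in the style of [5].

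Section 2 gives the Laplace formulas, Section 3 the expansions of the BIC, and Section 4 the proofs.

## 2 Laplace formulas for least absolute deviation estimators

### 2.1 Notation and assumptions

The dimension $d$ is fixed, and an intercept is allowed but not required. The sequence $Z_i=(X_i,Y_i)$ is stationary, and $Z=(X,Y)$ has the law of $Z_1$. We always assume that $\mathbb E\|X\|^2<\infty$ and that $\Gamma=\mathbb E[XX']$ is positive definite. For $z=(x,y)$, put
$$
\varphi_z(\theta)=|y-x'\theta|-|y|,\qquad R_n=\frac1n\sum_{i=1}^n\varphi_{Z_i},\qquad R=\mathbb E\,\varphi_Z .
$$
The convex function $R$ is finite without any moment of $Y$, and it attains its minimum (Section 4.1). We also set
$$
K_n=\{\theta:\ L_n(\theta)\le L_n(\hat\theta)+1\},\qquad \delta_n=\operatorname{diam}K_n .
$$

**Class IID.** *The $Z_i$ are independent.*

Nothing else is required in this class. The response may be discrete or heavy tailed, the linear model may be false, and $R$ may have several minimizers.

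**Class ECD** (ergodic with a conditional density). *Let $\theta^*$ minimize $R$ and put $\varepsilon_i=Y_i-X_i'\theta^*$. There is a filtration $(\mathcal G_i)$ such that:*

1. *$X_i$ and $(Z_j)_{j<i}$ are $\mathcal G_i$-measurable, $\varepsilon_i$ has a conditional density $f_i$ given $\mathcal G_i$, and $(Z_i,f_i)_i$ is stationary and ergodic;*
2. *$f_1$ is a.s. continuous at $0$, $\mathbb E[\|X_1\|^2\|f_1\|_\infty]<\infty$ and $\mathbb E[\|X_1\|^2\log^2(2+\|X_1\|)]<\infty$;*
3. *$H=\mathbb E[f_1(0)X_1X_1']$ is positive definite.*

### 2.2 Laplace's method for an arbitrary distribution

We begin with the key lemma.

**Lemma 1.** *Let $(Z_i)$ belong to Class IID and let $\rho_0>0$. There is a constant $C$, depending only on $\rho_0$ and the law of $X$, such that for every $n\ge1$ and every deterministic closed ball $\mathcal B$ of radius $\rho\in(0,\rho_0]$,*
$$
\mathbb E\big[\delta_n^2\,\mathbf 1_{K_n\subset\mathcal B}\big]\le C\,\frac{\rho}{\sqrt n}. \tag{2.1}
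$$

Thus the width of the likelihood is at most of the order of the geometric mean of $n^{-1/2}$ and the accuracy with which $K_n$ can be localized.

For a convex function $g$, write $\partial g(\theta;u)=\lim_{t\downarrow0}(g(\theta+tu)-g(\theta))/t$. Define
$$
k_n(u)=\partial L_n(\hat\theta;u)\ge0,\qquad D(\theta,u)=R(\theta+u)-R(\theta)-\partial R(\theta;u)\ge0,
$$
$$
\widetilde V_n(\lambda)=\int_{\mathbb R^d}\exp\big(-\lambda\,[\,k_n(u)+nD(\hat\theta,u)\,]\big)\,du. \tag{2.2}
$$
In (2.2), the first-order term of $L_n$ at $\hat\theta$ is kept, and the remainder is replaced by its population version. The term $k_n$ vanishes for a smooth criterion, and $D$ plays the role of the Hessian quadratic form.

**Theorem 1.** *Let $(Z_i)$ belong to Class IID.*

*(i) We have $\delta_n=O_P(n^{-1/4})$ and, for every $\lambda>0$,*
$$
\liminf_{n\to\infty}\,n^dV_n(\lambda)>0\quad a.s.,\qquad V_n(\lambda)=O_P(n^{-d/4}). \tag{2.3}
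$$
*If $R$ has a unique minimizer, both $O_P$ can be replaced by $o_P$.*

*(ii) If $\mathbb E\|X\|^q<\infty$ for some $q>4$, then for every $\lambda_0>0$,*
$$
\sup_{0<\lambda\le\lambda_0}\Big|\log\frac{V_n(\lambda)}{\widetilde V_n(\lambda)}\Big|=O_P\Big(n^{-\frac18+\frac1{2q}}\sqrt{\log n}\Big). \tag{2.4}
$$
*If $X$ is bounded, this holds with $1/q=0$.*

The upper bound in (2.3) need not hold almost surely. If $X=1$ and $Y=\pm1$ with equal probabilities, recurrence of the simple random walk makes $L_n$ constant on $[-1,1]$ infinitely often, and then $V_n\ge2$.

The exponents in (2.3) cannot be improved. We show this with power laws, for which the limit distribution of $\hat\theta$ was studied by Knight [7].

**Proposition 1.** *In Class IID, let $Y=X'\theta^*+\varepsilon$, with $X$ bounded and $\varepsilon$ symmetric and independent of $X$. Assume one of the following:*

- *$\beta=0$ and $\mathbb P(\varepsilon=0)>0$;*
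- *$\beta>0$ and $\varepsilon$ has a density with $c|t|^{\beta-1}\le f(t)\le C|t|^{\beta-1}$ for small $t\neq0$, where $c,C>0$.*

*Then, for every $\lambda>0$,*
$$
-2\log V_n(\lambda)=\kappa(\beta)\,d\log n+O_P(1),\qquad
\kappa(\beta)=\begin{cases}\dfrac2{1+\beta},&0\le\beta\le1,\\[2mm] \dfrac{1+\beta}{2\beta},&\beta\ge1.\end{cases}
$$

The function $\kappa$ decreases continuously from $2$ towards $1/2$. It takes the usual value $1$ only at $\beta=1$.

### 2.3 Laplace's method for dependent observations

**Theorem 2.** *If $(Z_i)$ belongs to Class ECD, then for every $\lambda>0$,*
$$
n^{d/2}\,V_n(\lambda)\xrightarrow[n\to\infty]{a.s.}\Big(\frac\pi\lambda\Big)^{d/2}(\det H)^{-1/2}. \tag{2.5}
$$

No rate of convergence of $\hat\theta$ is assumed or used.

For example, let $Y_i=X_i'\theta^*+\varepsilon_i$, where $\varepsilon_i=\sum_{j\ge0}a_j\xi_{i-j}$, $a_0\neq0$, and the $\xi_i$ are i.i.d. with a bounded continuous density. Assume that the series converges a.s., and that $\varepsilon_1$ has median $0$ and density $f(0)>0$ there. Let $(X_i)$ be i.i.d., independent of $(\xi_i)$, with the logarithmic moment of condition 2.

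Take $\mathcal G_i=\sigma(X_j,\,j\le i;\ \xi_j,\,j<i)$. Then $f_i$ is a random translate of the density of $a_0\xi_1$, so (2.5) holds with $H=f(0)\Gamma$. For centered innovations of finite variance, this replaces the condition $\sum|a_j|^{1/2}<\infty$ of [2] by $\sum a_j^2<\infty$. If $f$ is positive everywhere, the same filtration also covers the candidate models that omit relevant regressors.

**Remark 1.** The strongly mixing class of [2] need not have conditional densities. In that class, (2.5) holds in probability with $H=f(0)\Gamma$, provided $f(0)>0$. This follows from classical arguments [5, 13], recalled in Section 4.6.

For i.i.d. noise, $4f(0)B_n$ converges in law to $\chi^2_d$, so (1.2) cannot hold as stated. The proof of Lemma 1 in [2] neglects a fluctuation of order one at the scale $n^{-1/2}$, and this fluctuation cancels $e^{-B_n}$.

## 3 BIC for least absolute deviation regression

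We now integrate over the unknown scale as well. As in [2], we use Lebesgue measure and set
$$
\widehat{BIC}=-2\log\int_0^\infty\!\!\int_{\mathbb R^d}e^{\ell_n(\theta,\lambda)}\,d\theta\,d\lambda,\qquad \hat\lambda=\frac n{L_n(\hat\theta)} .
$$
The integration in $\lambda$ requires no probabilistic assumption.

**Proposition 2.** *There are constants $n_0$ and $C$, depending only on $d$, such that for every sample of size $n\ge n_0$ with a design of rank $d$ and $L_n(\hat\theta)>0$,*
$$
\Big|\widehat{BIC}+2\ell_n(\hat\theta,\hat\lambda)+2\log V_n(\hat\lambda)-\log\frac n{2\pi\hat\lambda^2}\Big|\le\frac C{\sqrt n}. \tag{3.1}
$$

Let $\mathrm{pen}_n=\widehat{BIC}+2\ell_n(\hat\theta,\hat\lambda)-\log n$ be the penalty that remains after counting $\log n$ for the scale.

**Corollary 1.** *Assume that $\mathbb E|Y|<\infty$ and $1/\lambda^*:=\min_\theta\mathbb E|Y-X'\theta|>0$.*

*(i) In Class IID,*
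$$
\tfrac d2\log n-O_P(1)\le\mathrm{pen}_n\le2d\log n+O_P(1).
$$
*Under the assumption of Theorem 1(ii), $\mathrm{pen}_n=-2\log\widetilde V_n(\hat\lambda)-\log(2\pi\hat\lambda^2)$ up to an error of the order given in (2.4).*

*(ii) Under the assumptions of Proposition 1, $\mathrm{pen}_n=\kappa(\beta)\,d\log n+O_P(1)$.*

*(iii) In Class ECD, almost surely,*
$$
\widehat{BIC}=-2\ell_n(\hat\theta,\hat\lambda)+(d+1)\log n+\log\det\Big(\frac{\lambda^*H}\pi\Big)-\log(2\pi\lambda^{*2})+o(1).
$$

**Remark 2.** These statements concern the integrated likelihood. They do not assert that the selected model is consistent. We also do not claim that the error rate in (2.4) is optimal.

## 4 Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line. We write $|K|$ for Lebesgue measure, $\mu(g)=\int g\,d\mu$, and
$$
g_n(u)=L_n(\hat\theta+u)-L_n(\hat\theta).
$$

### 4.1 Preliminary facts

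**Lemma 2.** *Let $g:\mathbb R^d\to[0,\infty]$ be convex with $g(0)=0$. Suppose that $K=\{g\le1\}$ is compact with nonempty interior, and let $\delta$ be its diameter. Put $V(\lambda)=\int e^{-\lambda g}$, and let $\mu$ be the probability with density $e^{-g}/V(1)$. With constants depending only on $d$:*

*(a) $a^{-d}V(\lambda)\le V(a\lambda)\le V(\lambda)$ for $a\ge1$;*

*(b) $V(1)\le C|K|$, and $\|u\|\le\delta(1+g(u))$ for all $u$;*

*(c) $\mu(g^2)\le C$ and $\delta^2\le C\operatorname{tr}\operatorname{Cov}(\mu)$.*

*Proof.* Convexity gives $g(u/a)\le g(u)/a$ for $a\ge1$, and (a) follows by a change of variable. It also gives $\{g\le t\}\subset\max(1,t)K$. Since $V(1)=\int_0^\infty e^{-t}|\{g\le t\}|\,dt$ and $0\in K$, we obtain (b).

By (a), $\mu(g^2)\le8\mu(e^{g/2})\le8\cdot2^d$. Finally, take $v,w\in K$ with $\|v-w\|=\delta$. The sets $\frac34v+\frac14K$ and $\frac34w+\frac14K$ lie in $K$ and are at distance at least $\delta/2$. By (b), each has $\mu$-mass at least $e^{-1}4^{-d}|K|/V(1)\ge c$. Hence
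$$
2\operatorname{tr}\operatorname{Cov}(\mu)=\iint\|u_1-u_2\|^2\,d\mu(u_1)\,d\mu(u_2)\ge c\,\delta^2.\qquad\square
$$

*Localization.* We have $\varphi_z(\theta)\ge|x'\theta|-2\min(|y|,\|x\|\|\theta\|)$. By dominated convergence,
$$
\liminf_{\|\theta\|\to\infty}\frac{R(\theta)}{\|\theta\|}\ge\min_{\|e\|=1}\mathbb E|X'e|>0 .
$$
So the set of minimizers of $R$ is nonempty and compact.

In both classes, the ergodic theorem and convexity [14, Theorem 10.8] show that a.s. $R_n\to R$ locally uniformly. Let $\mathcal B$ be a closed ball, centered at a minimizer $\theta^*$, whose interior contains all the minimizers. For large $n$ we have $L_n>L_n(\theta^*)+1$ on the boundary of $\mathcal B$, and hence outside $\mathcal B$ by convexity. Thus
$$
K_n\subset\mathcal B\quad\text{for all large }n,\ a.s. \tag{4.1}
$$
In particular, Lemma 2 applies to $g_n$ for large $n$.

*A maximal inequality.* In Class IID, let $W_n(\rho)=\sup_{\|\theta\|\le\rho}|R_n(\theta)-R(\theta)|$. The maps $t\mapsto|y-t|-|y|$ are contractions vanishing at $0$. Symmetrization and the contraction principle [9, Lemma 6.3 and Theorem 4.12] give, with independent random signs $\sigma_i$,
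$$
\mathbb E\,W_n(\rho)^2\le16\rho^2\,\mathbb E\Big\|\frac1n\sum_{i=1}^n\sigma_iX_i\Big\|^2=\frac{16\rho^2\,\mathbb E\|X\|^2}n. \tag{4.2}
$$

### 4.2 Proof of Lemma 1

Replacing $Y$ by $Y-X'\theta_0$, where $\theta_0$ is the center of $\mathcal B$, we may assume that $\mathcal B$ is centered at $0$. Then $|\varphi_z|\le\rho\|x\|$ on $\mathcal B$. Let $\mu_n$ be the probability with density proportional to $e^{-nR_n}\mathbf 1_{\mathcal B}$, and let $\Sigma_n$ be its covariance matrix.

Let $\gamma$ be the smallest eigenvalue of $\Gamma$, and write $\chi=\mathbf 1_{\|X\|\le M}$. Fix $M$ so large that
$$
\mathbb E\chi\ge\tfrac12,\qquad \mathbb E[\chi XX']\succeq\tfrac\gamma2I,\qquad m^2\le\tfrac\gamma{1200},\quad\text{where } m=\mathbb E[(1-\chi)\|X\|].
$$
Take $Z=Z_{n+1}$, and let $\tilde Z$ be a further independent copy, with indicator $\tilde\chi$. Put $\psi=\varphi_{\tilde Z}-\varphi_Z$. We bound $\mathbb E[\chi\tilde\chi\operatorname{Var}_{\mu_n}(\psi)]$ from above and from below.

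*Upper bound.* For $t\in[0,1]$, let $\nu_t$ be the probability proportional to $e^{-(1-t)\varphi_Z-t\varphi_{\tilde Z}}\mu_n$. Then $\nu_0=\mu_{n+1}$ and $\frac d{dt}\nu_t(\psi)=-\operatorname{Var}_{\nu_t}(\psi)$.

Exchanging $Z$ and $\tilde Z$ gives $\mathbb E\nu_1(\psi)=-\mathbb E\nu_0(\psi)$. The variable $\tilde Z$ is independent of $\mu_{n+1}$, and $\mu_{n+1}$ is symmetric in $Z_1,\dots,Z_{n+1}$. So $\mathbb E\nu_0(\psi)=\mathbb E\mu_{n+1}(R-R_{n+1})$, and
$$
\int_0^1\mathbb E\operatorname{Var}_{\nu_t}(\psi)\,dt=2\,\mathbb E\mu_{n+1}(R-R_{n+1})\le2\,\mathbb EW_{n+1}(\rho).
$$
When $\chi\tilde\chi=1$ we have $\nu_t\ge e^{-2M\rho_0}\mu_n$, hence $\operatorname{Var}_{\nu_t}(\psi)\ge e^{-2M\rho_0}\operatorname{Var}_{\mu_n}(\psi)$. By (4.2),
$$
\mathbb E\big[\chi\tilde\chi\operatorname{Var}_{\mu_n}(\psi)\big]\le C\rho/\sqrt n. \tag{4.3}
$$

*Lower bound.* Let $\mathbb E_n$ denote expectation given $Z_1,\dots,Z_n$, and let $R^M=\mathbb E[\chi\varphi_Z]$. Expanding the variance,
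$$
\mathbb E_n\big[\chi\tilde\chi\operatorname{Var}_{\mu_n}(\psi)\big]=2\,\mathbb E[\chi]\;\mathbb E_n\big[\chi\operatorname{Var}_{\mu_n}(\varphi_Z)\big]-2\operatorname{Var}_{\mu_n}(R^M). \tag{4.4}
$$

The measure $\mu_n$ is log-concave. For $x\ne0$, the variable $x'\theta$ therefore has a log-concave density under $\mu_n$, with variance $s^2=x'\Sigma_nx$. Such a density is bounded by $1/s$ [10, Lemma 5.5], so $|y-x'\theta|$ has a density bounded by $2/s$. A real variable with density bounded by $b$ has variance at least $1/(12b^2)$. Hence, for every $z=(x,y)$,
$$
\operatorname{Var}_{\mu_n}(\varphi_z)\ge x'\Sigma_nx/48 .
$$
The first term on the right of (4.4) is thus at least $\gamma\operatorname{tr}\Sigma_n/96$.

For the second term, write $R^M=(R^M-R)+(R-R_n)+R_n$. The first summand is $m$-Lipschitz, and the second is bounded by $W_n(\rho)$ on $\mathcal B$. For the third, apply Lemma 2(c) to $nR_n-\min_{\mathcal B}nR_n$, extended by $+\infty$ outside $\mathcal B$ and translated to a minimizer. This gives $\operatorname{Var}_{\mu_n}(R_n)\le C/n^2$. Therefore
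$$
2\operatorname{Var}_{\mu_n}(R^M)\le6\big(m^2\operatorname{tr}\Sigma_n+W_n(\rho)^2+Cn^{-2}\big).
$$
Since $6m^2\le\gamma/200$, combining (4.2), (4.3) and (4.4) gives
$$
\mathbb E\operatorname{tr}\Sigma_n\le C\big(\rho n^{-1/2}+n^{-2}\big).
$$

On the event $K_n\subset\mathcal B$, Lemma 2(c) applied to the same restricted function gives $\delta_n^2\le C\operatorname{tr}\Sigma_n$. This proves (2.1) when $\rho\ge1/n$. When $\rho<1/n$, we have $\delta_n^2\le4\rho^2\le4\rho/\sqrt n$ on that event. $\square$

### 4.3 Proof of Theorem 1

*(i)* By (4.1) and Lemma 1, $\delta_n=O_P(n^{-1/4})$. If the minimizer of $R$ is unique, (4.1) holds for balls of arbitrarily small radius, so $\delta_n=o_P(n^{-1/4})$. Lemma 2(a) and (b) give $V_n(\lambda)\le C_\lambda\delta_n^d$.

Conversely, $g_n(u)\le\|u\|\sum_{i\le n}\|X_i\|$. Thus $V_n(\lambda)\ge c(\lambda\sum_{i\le n}\|X_i\|)^{-d}$, and the law of large numbers concludes.

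*(ii)* With $r=y-x'\theta$, a direct computation gives
$$
\Delta_z(\theta,u):=\varphi_z(\theta+u)-\varphi_z(\theta)-\partial\varphi_z(\theta;u)=2\big(|x'u|-|r|\big)_+\mathbf 1_{r\,x'u>0}. \tag{4.5}
$$
By dominated convergence, $D(\theta,u)=\mathbb E\Delta_Z(\theta,u)$. Putting $h_n(u)=k_n(u)+nD(\hat\theta,u)$, we have
$$
g_n(u)-h_n(u)=\sum_{i=1}^n\Delta_{Z_i}(\hat\theta,u)-nD(\hat\theta,u).
$$

For $t\ge0$, the set $\{z:\Delta_z(\theta,u)>t\}$ equals
$$
\{r>0,\ x'u>r+t/2\}\cup\{r<0,\ x'u<r-t/2\}.
$$
These sets are built from four half-spaces of $\mathbb R^{d+1}$. They form a class $\mathcal A$ whose shatter coefficient $s(n)$ grows polynomially.

Let $P$ be the law of $Z$ and $P_n$ the empirical measure. We use the relative deviation inequalities of Vapnik and Chervonenkis [3, Theorem 5.1]. With probability at least $1-2/n$, every $A\in\mathcal A$ satisfies
$$
P(A)-P_n(A)\le\sqrt{\tau P(A)},\qquad P_n(A)-P(A)\le\sqrt{\tau P_n(A)},\qquad \tau=\frac4n\log\big(4n\,s(2n)\big).
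$$
These imply $|P_n(A)-P(A)|\le\sqrt{\tau P(A)}+\tau$. Hence, simultaneously for all $A\in\mathcal A$ and $\eta\in(0,1]$,
$$
n|P_n(A)-P(A)|\le\eta\,nP(A)+C\eta^{-1}\log n. \tag{4.6}
$$

Let $M_n=n^{1/q}$, or let $M_n$ be a constant bound on $\|X\|$ in the bounded case. With probability tending to one, $\max_{i\le n}\|X_i\|\le M_n$, and then $\Delta_{Z_i}(\theta,u)\le2M_n\|u\|$ for all $i\le n$. Moreover,
$$
n\,\mathbb E\big(\Delta_Z(\theta,u)-2M_n\|u\|\big)_+\le2n\|u\|\,\mathbb E\big[\|X\|\mathbf 1_{\|X\|>M_n}\big]\le CM_n\|u\| .
$$
Integrate (4.6) over the levels $t\in[0,2M_n\|u\|]$, and use $nD(\hat\theta,u)\le h_n(u)$. With probability tending to one, for all $u$ and all $\eta\in(0,1]$,
$$
|g_n(u)-h_n(u)|\le\eta\,h_n(u)+C_1\eta^{-1}M_n\|u\|\log n .
$$

By Lemma 2(b), $\|u\|\le\delta_n(1+g_n(u))$. Choose $\eta=(C_1M_n\delta_n\log n)^{1/2}$. By part (i), $\eta$ is of the order stated in (2.4), so $\eta\le1/2$ with probability tending to one. Then $|g_n-h_n|\le\eta(1+g_n+h_n)$ everywhere. With $a=(1+\eta)/(1-\eta)$, this yields
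$$
a^{-1}g_n-\eta\le h_n\le a\,g_n+2\eta .
$$
Therefore $e^{-2\lambda\eta}V_n(a\lambda)\le\widetilde V_n(\lambda)\le e^{\lambda\eta}V_n(\lambda/a)$. By Lemma 2(a),
$$
\big|\log(\widetilde V_n(\lambda)/V_n(\lambda))\big|\le d\log a+2\lambda\eta\le C(1+\lambda)\eta.\qquad\square
$$

### 4.4 Proof of Proposition 1

We may take $\theta^*=0$ and, by Lemma 2(a), $\lambda=1$. By symmetry,
$$
\mathbb E(|\varepsilon-a|-|\varepsilon|)=\mathbb E(|a|-|\varepsilon|)_+ ,
$$
which is of exact order $|a|^{1+\beta}$ for small $a$. Since $X$ is bounded and $\Gamma$ is positive definite,
$$
c\|\theta\|^{1+\beta}\le R(\theta)\le C\|\theta\|^{1+\beta}\quad\text{near }0 .
$$

Put $\rho_n=n^{-1/(1+\beta)}$ if $\beta\le1$, and $\rho_n=n^{-1/(2\beta)}$ if $\beta>1$. In both cases $n\rho_n^{1+\beta}\ge\max(1,\sqrt n\rho_n)$. On the sphere of radius $T\rho_n$, for fixed $T$ and large $n$,
$$
nR_n\ge cT^{1+\beta}n\rho_n^{1+\beta}-nW_n(T\rho_n),\qquad \mathbb E[nW_n(T\rho_n)]\le CT\sqrt n\rho_n .
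$$
We apply Markov's inequality, noting that $\sqrt n\rho_n\to0$ when $\beta=0$. Since $R_n$ is convex and $R_n(0)=0$, we get
$$
\lim_{T\to\infty}\limsup_{n\to\infty}\mathbb P\big(K_n\not\subset\{\|\theta\|\le T\rho_n\}\big)=0. \tag{4.7}
$$

*Case $\beta\le1$.* By (4.7) and Lemma 2(b), $V_n(1)=O_P(\rho_n^d)$. For fixed $T$, we have $\sup_{\|\theta\|\le T\rho_n}|nR_n(\theta)|=O_P(1)$. Together with (4.7), this shows that $L_n-L_n(\hat\theta)=O_P(1)$ uniformly on $\{\|\theta\|\le\rho_n\}$. Hence $\rho_n^d/V_n(1)=O_P(1)$, and $-2\log\rho_n=\kappa(\beta)\log n$ gives the result.

*Case $\beta>1$.* Put $w_n=(\rho_n/\sqrt n)^{1/2}\le\rho_n$. Lemma 1 and (4.7) give $\delta_n=O_P(w_n)$, so $V_n(1)=O_P(w_n^d)$.

For the lower bound, let $\|u\|\le w_n$ and suppose $\|\hat\theta\|\le T\rho_n$. By (4.5) and the upper bound on $f$,
$$
nD(\hat\theta,u)\le C_T\,n\rho_n^{\beta-1}w_n^2=C_T .
$$
Since $\varepsilon$ has a density and is independent of $X$, a.s. no $d+1$ observations can be fitted exactly. As $k_n\ge0$,
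$$
k_n(u)\le k_n(u)+k_n(-u)=2\sum_{i:\,Y_i=X_i'\hat\theta}|X_i'u|\le Cw_n .
$$
Thus $w_n^d/\widetilde V_n(1)=O_P(1)$, and Theorem 1(ii) transfers this bound to $V_n(1)$. Finally, $-2\log w_n=\kappa(\beta)\log n$. $\square$

### 4.5 Proof of Theorem 2

We use the second differences
$$
S_i(\theta,v)=\varphi_{Z_i}(\theta+v)+\varphi_{Z_i}(\theta-v)-2\varphi_{Z_i}(\theta)=2\big(|X_i'v|-|Y_i-X_i'\theta|\big)_+ .
$$
They do not involve the score, which is the term affected by long memory.

*Step 1: the predictable part.* Put
$$
\omega_i(r)=\operatorname*{ess\,sup}_{|t|\le r}|f_i(t)-f_i(0)|,\qquad \bar\omega(r)=\mathbb E\big[\|X_1\|^2\omega_1(r\|X_1\|)\big].
$$
By dominated convergence, $\bar\omega(r)\to0$ as $r\to0$. Since $\int2(|a|-|t|)_+dt=2a^2$, we have, whenever $\|\theta-\theta^*\|+\|v\|\le r$,
$$
\big|\mathbb E[S_i(\theta,v)\mid\mathcal G_i]-2f_i(0)(X_i'v)^2\big|\le2\|v\|^2\|X_i\|^2\omega_i(r\|X_i\|). \tag{4.8}
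$$
Taking expectations with $\theta=\theta^*+v$ shows that, for small $v\ne0$,
$$
R(\theta^*+2v)+R(\theta^*)-2R(\theta^*+v)\ge2v'Hv-2\|v\|^2\bar\omega(2\|v\|)>0 .
$$
So $R$ is not constant on any segment starting at $\theta^*$, and $\theta^*$ is its unique minimizer. By (4.1), $\hat\theta\to\theta^*$ a.s.

*Step 2: the martingale part.* Fix rational $u\ne0$ and $\eta\in(0,1)$, and put
$$
S_{i,n}(\theta)=S_i(\theta,u/\sqrt n)\,\mathbf 1_{\|X_i\|\le\eta^2\sqrt n/\log n},\qquad A_n(\theta)=\sum_{i=1}^n\mathbb E[S_{i,n}(\theta)\mid\mathcal G_i].
$$
The logarithmic moment and the Borel–Cantelli lemma give $\max_{i\le n}\|X_i\|=o(\sqrt n/\log n)$ a.s. So, a.s. for large $n$, all these indicators equal one.

The variable $S_{i,n}(\theta)$ is $\mathcal G_{i+1}$-measurable and lies in $[0,b]$, where $b=2\eta^2\|u\|/\log n$. Using $e^x\le1+x+x^2$ on $[-1,1]$ and conditioning successively, we obtain, for $s=\pm\eta$,
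$$
\mathbb E\exp\Big(\frac sb\Big[\sum_{i=1}^nS_{i,n}(\theta)-A_n(\theta)\Big]-\frac{\eta^2}bA_n(\theta)\Big)\le1 .
$$
Hence, except with probability at most $2n^{-2d-2}$,
$$
\Big|\sum_{i=1}^nS_{i,n}(\theta)-A_n(\theta)\Big|\le\eta A_n(\theta)+4(d+1)\eta\|u\|. \tag{4.9}
$$
Take a deterministic $n^{-2}$-net of the unit ball around $\theta^*$, with at most $Cn^{2d}$ points. By Borel–Cantelli, a.s. for large $n$, (4.9) holds at every point of the net.

Now let $\theta_n\to\theta^*$ be any sequence, possibly depending on the data, and let $\bar\theta_n$ be a nearest point of the net. Replacing $\theta_n$ by $\bar\theta_n$ changes $\sum_iS_i(\cdot,u/\sqrt n)$ by at most $2n^{-2}\sum_{i\le n}\|X_i\|$, which tends to $0$. By (4.8) and the ergodic theorem, for every rational $r>0$,
$$
\limsup_n|A_n(\bar\theta_n)-2u'Hu|\le2\|u\|^2\bar\omega(r).
$$
Let $r$ and $\eta$ tend to $0$ along the rationals. On a single event of probability one, we obtain
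$$
\sum_{i=1}^nS_i(\theta_n,u/\sqrt n)\longrightarrow2u'Hu\quad\text{for all }u\in\mathbb Q^d\text{ and all }\theta_n\to\theta^*. \tag{4.10}
$$

*Step 3: convexity.* The functions $G_n(u)=g_n(u/\sqrt n)$ are convex and nonnegative, with $G_n(0)=0$. Applying (4.10) with $\theta_n=\hat\theta+w/\sqrt n$ gives
$$
G_n(w+u)+G_n(w-u)-2G_n(w)\longrightarrow2u'Hu,\qquad w\in\mathbb R^d,\ u\in\mathbb Q^d .
$$
Taking $w=0$ shows that $(G_n(u))_n$ is bounded for each rational $u$. By [14, Theorem 10.9], every subsequence has a further subsequence converging locally uniformly to a finite convex function $G$.

The continuous function $G(u)-u'Hu$ has vanishing second differences and is zero at the origin, so it is linear. Since $G\ge0$, it is identically zero. Thus $G_n(u)\to u'Hu$ locally uniformly.

By convexity, $G_n(u)\ge c\|u\|$ for $\|u\|\ge1$ and large $n$. Dominated convergence now gives
$$
n^{d/2}V_n(\lambda)=\int e^{-\lambda G_n(u)}du\longrightarrow\int e^{-\lambda u'Hu}du=\Big(\frac\pi\lambda\Big)^{d/2}(\det H)^{-1/2}.\qquad\square
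$$

### 4.6 Proof of Remark 1

Let $F$ be the distribution function of the noise and $(\alpha_k)$ its mixing coefficients, with $\alpha_0=1$. Almost surely,
$$
L_n(\theta^*+u/\sqrt n)-L_n(\theta^*)=-U_n'u+\sum_{i=1}^n\Delta_{Z_i}(\theta^*,u/\sqrt n),\qquad U_n=\frac1{\sqrt n}\sum_{i=1}^n\operatorname{sign}(\varepsilon_i)X_i .
$$
The sequence $U_n$ is bounded in $L^2$, because $\sum\alpha_k<\infty$. Since $|F(t)-\frac12|\le C|t|$, dominated convergence shows that the sum of the $\Delta_{Z_i}$ has mean
$$
2n\,\mathbb E\int_0^{X'u/\sqrt n}\big(F(t)-\tfrac12\big)\,dt\longrightarrow f(0)\,u'\Gamma u .
$$

The terms with $\|X_i\|>M$ have total mean at most $C\,\mathbb E[\|X\|^2\mathbf 1_{\|X\|>M}]$. Each remaining term is at most $C_M/\sqrt n$, and is nonzero with probability at most $C_M/\sqrt n$. The variance of their sum is therefore at most $C_M\sum_{k\ge0}\min(\alpha_k,n^{-1/2})$, which tends to $0$. Letting $M\to\infty$, the sum of the $\Delta_{Z_i}$ converges in probability to $f(0)u'\Gamma u$.

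By the convexity lemma and Basic Corollary of [5], this convergence is locally uniform in $u$, and $\sqrt n(\hat\theta-\theta^*)=\Gamma^{-1}U_n/(2f(0))+o_P(1)$. So $G_n(u)\to f(0)u'\Gamma u$ locally uniformly in probability, and the end of Step 3 applies. Also, $4f(0)B_n=U_n'\Gamma^{-1}U_n+o_P(1)$, which converges in law to $\chi^2_d$ for i.i.d. noise. $\square$

### 4.7 Proofs of Proposition 2 and Corollary 1

Substitute $\lambda=\hat\lambda t$, and let $\zeta$ have the gamma density $n^{n+1}t^ne^{-nt}/n!$. Then
$$
\int_0^\infty\!\!\int e^{\ell_n(\theta,\lambda)}d\theta\,d\lambda=e^{\ell_n(\hat\theta,\hat\lambda)}\;\hat\lambda\;\frac{e^nn!}{n^{n+1}}\;\mathbb E_\zeta V_n(\hat\lambda\zeta).
$$
Stirling's formula gives $e^nn!/n^{n+1}=\sqrt{2\pi/n}\,(1+O(1/n))$.

By Lemma 2(a), the ratio $V_n(\hat\lambda\zeta)/V_n(\hat\lambda)$ lies between $1$ and $\zeta^{-d}$. For $j\in\{d,2d\}$ and $n\ge2d$, we have $\mathbb E\zeta^{-j}=n^j(n-j)!/n!=1+O(1/n)$. Hence $\mathbb E|\zeta^{-d}-1|=O(n^{-1/2})$, and (3.1) follows.

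Under the assumptions of Corollary 1, (4.1) and the locally uniform convergence of $R_n$ give $\hat\lambda\to\lambda^*$ a.s. By Lemma 2(a),
$$
|\log V_n(\hat\lambda)-\log V_n(\lambda^*)|\le d\,|\log(\hat\lambda/\lambda^*)|\longrightarrow0\quad a.s.
$$
The three assertions now follow by inserting Theorem 1, Proposition 1 and Theorem 2, respectively, into (3.1). $\square$
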